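# STABLE COMMUTATION PRINCIPLE FOR JOINT DIAGONALIZATION ON EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonconvex problem of choosing a Jordan frame that diagonalizes given elements of a Euclidean Jordan algebra as well as possible. Consider two elements of spectral radius at most one whose commutator has normalized Euclidean norm $\gamma$. We prove that every local minimizer, and indeed every second-order stationary frame, leaves a squared residual $O(\gamma\log(2+1/\gamma))$. The constant does not depend on the algebra, and the order is optimal up to the logarithm. In particular, every locally nearest normal matrix obeys a dimension-free error bound. The principle fails for large families: we construct exactly commuting real projections with a strict local minimizer that leaves almost all of their mass off the diagonal.

**Key words.** Euclidean Jordan algebra, ordered Jordan frame, joint diagonalization, local minimizer, almost commuting matrices, nearest normal matrix

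**AMS subject classifications.** 15A27, 17C20, 65F99, 90C26

## 1. Introduction.

Give the space $\mathcal S_n$ of real symmetric matrices the normalized Frobenius norm $\|X\|=(\operatorname{tr}X^TX/n)^{1/2}$. The joint diagonalization problem for $A_1,\dots,A_m\in\mathcal S_n$ is to minimize

$$U\in O(n)\mapsto\sum_{j=1}^m\|\operatorname{off}(U^TA_jU)\|^2,\tag{1}$$

where $\operatorname{off}$ erases the diagonal. This problem and its complex version underlie Jacobi methods for normal and commuting matrices [11, 4], blind source separation [5], and the localization of orbitals [18]. For two Hermitian matrices it is the nearest normal matrix problem [8, 20].

The global minimum is small when the data almost commute. For pairs, this is Lin's theorem [17] in the operator norm, where Kachkovskiy and Safarov [14] found the optimal rate. For the Frobenius norm, see [10, 7, 9] and the recent work [1]. Specially designed algorithms with error guarantees appear in [16, 12]. In practice, however, (1) is usually minimized by descent, and descent can at best be expected to reach a local minimizer. We know of no earlier dimension-free estimate valid at all such points. For pairs we prove the following one.

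THEOREM 1. *Let $A_1,A_2\in\mathcal S_n$ have spectral radius at most one, and let $\gamma=\|A_1A_2-A_2A_1\|$. At every local minimizer, the value of (1) is at most $C\gamma\log(2+1/\gamma)$, where $C$ is an absolute constant.*

Bounds of this form are read as $0$ when $\gamma=0$. Theorem 1 cannot be obtained by comparison with the global minimum, because a local minimum may exceed the global one by a factor of order $n$ (Example 11).

Ramírez, Seeger, and Sossa [19] showed that first-order optimality over ordered Jordan frames forces operator commutation in variational problems with spectral data. We work in their setting and use second-order optimality. Let $\mathbb V$ be a Euclidean Jordan algebra (EJA) of rank $r$, with inner product scaled so that the unit $e$ has norm one. Let $\mathcal O_{\mathbb V}$ be its set of ordered Jordan frames. For $a_1,a_2\in\mathbb V$, put

$$f(\mathbf c)=\sum_{j=1}^2\operatorname{dist}[a_j,\operatorname{span}\mathbf c]^2\quad(\mathbf c\in\mathcal O_{\mathbb V}),\qquad \gamma=2\left(\langle a_1^2,a_2^2\rangle-\|a_1\circ a_2\|^2\right)^{1/2}.$$

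For matrices, $\gamma$ is the normalized Frobenius norm of the commutator. In general it vanishes exactly when $a_1$ and $a_2$ operator commute. Theorem 1 is a special case of our main result.

THEOREM 2. *There is an absolute constant $C$ with the following property. Let $\mathbb V$ be an EJA of rank $r$ with $\|e\|=1$, and let $a_1,a_2\in\mathbb V$ have spectral radius at most $R$. If $\mathbf c\in\mathcal O_{\mathbb V}$ is a local minimizer of $f$, or merely a second-order stationary point, then*

$$f(\mathbf c)\le C\gamma\log\left(2+\min\{r,R^2/\gamma\}\right).\tag{2}$$

*In particular, if $a_1$ and $a_2$ operator commute, then $\mathbf c$ diagonalizes both.*

The number of elements cannot be arbitrary, even when they commute exactly.

THEOREM 3. *For every $\varepsilon>0$ there are integers $m,n$ and commuting orthogonal projections $A_1,\dots,A_m\in\mathcal S_n$ such that (1) has a strict local minimizer with value at least $(1-\varepsilon)\sum_j\|A_j\|^2$.*

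The proof of Theorem 2 starts from a Lagrange multiplier, which for complex matrices goes back to Gabriel [8] and Ruhe [20]. Testing the Hessian on this multiplier bounds $f(\mathbf c)$ by $2\gamma$ times its norm. The main work is to show that second-order stationarity controls a truncation of the multiplier, independently of the dimension.

Section 2 derives the optimality conditions. Theorem 2 is proved in section 3 and Theorem 3 in section 4. Section 5 gives applications.

## 2. Preliminary material on Jordan frames.

We use standard facts from [6]. Write $L_xy=x\circ y$. A Jordan frame $\mathbf c=(c_1,\dots,c_r)$ determines the orthogonal Peirce decomposition

$$\mathbb V=\operatorname{span}\mathbf c\ \oplus\bigoplus_{k<l}\mathbb V_{kl},\qquad \mathbb V_{kl}=\{x:\ c_k\circ x=c_l\circ x=x/2\}.$$

If $a_1=\sum\lambda_kc_k$, then $L_{a_1^2}-L_{a_1}^2$ vanishes on $\operatorname{span}\mathbf c$ and equals $(\lambda_k-\lambda_l)^2/4$ on $\mathbb V_{kl}$. Relative to a frame of $a_1$, therefore,

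$$\gamma^2=\sum_{k<l}(\lambda_k-\lambda_l)^2\|(a_2)_{kl}\|^2.\tag{3}$$

Every EJA is an orthogonal sum of simple ideals. In a simple EJA with $\|e\|=1$, one has $\|c_k\|^2=1/r$, and $h^2=\frac r2\|h\|^2(c_k+c_l)$ for $h\in\mathbb V_{kl}$. A simple EJA of rank at least four is the algebra of Hermitian matrices over $\mathbb R$, $\mathbb C$, or $\mathbb H$.

The notation $s\lesssim t$ means that $s\le Ct$ for an absolute constant $C$.

### 2.1. Second-order stationary frames.

Let $\mathcal D$ be the linear span of the brackets $[L_x,L_y]$. Its elements are skew-adjoint derivations, so they generate orthogonal automorphisms of $\mathbb V$. The curves $t\mapsto\exp(tD)\mathbf c$ with $D\in\mathcal D$ supply all tangent vectors to $\mathcal O_{\mathbb V}$ at $\mathbf c$; see the proof of [19, Lemma 6].

Fix $\mathbf c$, and let $\Pi$ be the orthogonal projection onto its span. Define

$$y_j=\Pi a_j=\sum_kp_{kj}c_k,\qquad w_j=a_j-y_j,\qquad p_k=(p_{k1},p_{k2})\in\mathbb R^2,\qquad \Delta_{kl}=|p_k-p_l|.$$

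Thus $f(\mathbf c)=\|w_1\|^2+\|w_2\|^2$. Expand

$$f(\exp(tD)\mathbf c)=\sum_j\left(\|a_j\|^2-\|\Pi\exp(-tD)a_j\|^2\right)$$

to second order in $t$. One finds that $\mathbf c$ is second-order stationary if and only if, for all $D\in\mathcal D$,

$$\sum_j\langle Dy_j,w_j\rangle=0,\tag{4}$$

$$\sum_j\langle Da_j,Dy_j\rangle\ge\sum_j\|\Pi Da_j\|^2.\tag{5}$$

For $k<l$ and $h\in\mathbb V_{kl}$, put $D_h=4[L_h,L_{c_k}]$. Then $D_hc_k=h$, $D_hc_l=-h$, and $D_hc_i=0$ for all other $i$.

LEMMA 4. *Let $\mathbb V$ be simple and let $\mathbf c$ be second-order stationary. There are elements $h_{kl}\in\mathbb V_{kl}$ of spectral radius at most $1/2$, equal to zero when $\Delta_{kl}=0$, such that*

$$(w_1)_{kl}=(p_k-p_l)_2\,h_{kl},\qquad (w_2)_{kl}=-(p_k-p_l)_1\,h_{kl}.\tag{6}$$

*Proof.* One has $D_hy_j=(p_k-p_l)_jh$ and $D_hh=r\|h\|^2(c_l-c_k)$. With $D=D_h$, conditions (4) and (5) become

$$\sum_j(p_k-p_l)_j\langle w_j,h\rangle=0,\qquad 2r\sum_j\langle w_j,h\rangle^2\le\Delta_{kl}^2\|h\|^2.$$

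If $\Delta_{kl}=0$, the second relation gives $(w_j)_{kl}=0$. Otherwise the first gives (6). The second, with $h=h_{kl}$, then yields $\frac r2\|h_{kl}\|^2\le\frac14$. The left-hand side is the spectral radius of $h_{kl}^2$. ∎

## 3. Proof of the stable commutation principle.

It suffices to treat simple algebras. Indeed, a second-order stationary frame splits into such frames of the simple ideals. Normalize each ideal, and let $\omega_i$ be the squared norm that its unit had in $\mathbb V$. Then

$$\sum\omega_i=1,\qquad f=\sum\omega_if_i,\qquad \gamma^2=\sum\omega_i\gamma_i^2.$$

Both $\gamma\log(2+r)$ and $\gamma\log(2+R^2/\gamma)$ are increasing and concave in $\gamma$. Hence (2) passes from the ideals to $\mathbb V$.

Throughout this section $\mathbb V$ is simple and $\mathbf c$ is second-order stationary.

### 3.1. Testing the Hessian on the multiplier.

For $\eta\ge0$, write $w_j=w_j'+w_j''$, where $w_j'$ collects the Peirce components with $\Delta_{kl}>\eta$.

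LEMMA 5. *Let $D$ be the sum of the derivations $D_{h_{kl}}$ over the pairs $k<l$ with $\Delta_{kl}>\eta$. Then*

$$\|w_1'\|^2+\|w_2'\|^2\le2\langle Da_2,a_1\rangle+\langle Dw_1,w_2''\rangle-\langle Dw_2,w_1''\rangle.\tag{7}$$

*Proof.* By (6), $Dy_2=w_1'$ and $Dy_1=-w_2'$. Denote the left-hand side of (7) by $s$. Substituting $a_j=y_j+w_j$ and using skew-adjointness gives

$$\langle Da_2,a_1\rangle=s+\langle Dw_2,w_1\rangle,$$

$$\sum_j\langle Da_j,Dy_j\rangle=s+2\langle Dw_2,w_1\rangle+\langle Dw_1,w_2''\rangle-\langle Dw_2,w_1''\rangle.$$

The second expression is nonnegative by (5). Eliminate $\langle Dw_2,w_1\rangle$ by means of the first. ∎

This settles the case $r\le3$, which includes the spin factors and the exceptional algebra. Take $\eta=0$, so that $f(\mathbf c)\le2|\langle Da_1,a_2\rangle|$. By Lemma 4, $D$ has operator norm at most $12$. Write $a_1=\sum\lambda_kc_k'$ in a frame of its own. Each $Dc_i'$ lies in the $\frac12$-eigenspace of $L_{c_i'}$, and $\sum_iDc_i'=0$. Relative to this frame, it follows that

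$$\langle Da_1,a_2\rangle=\sum_{k<l}(\lambda_k-\lambda_l)\langle Dc_k',(a_2)_{kl}\rangle.$$

There are at most three terms, so (3) gives $f(\mathbf c)\lesssim\gamma$.

### 3.2. A matrix pencil bounded from below.

From now on $r\ge4$. Realize $\mathbb V$ as the Hermitian part of the real algebra $\mathcal A=M_r(\mathbb F)\subseteq M_N(\mathbb C)$. Here $N=r$ for $\mathbb F=\mathbb R,\mathbb C$, and $N=2r$ for $\mathbb F=\mathbb H$. We write $\operatorname{tr}$ for the usual trace and $\|\cdot\|_p$ for the *unnormalized* Schatten norms. Thus $\|x\|^2=\|x\|_2^2/N$ and $\operatorname{tr}c_k\le2$.

In this realization $D_hx=[[h,c_k],x]$. The multiplier is therefore represented by the skew-Hermitian matrix

$$H=\sum_{k<l}[h_{kl},c_k],\qquad\text{with}\qquad w_1=[H,y_2],\quad w_2=-[H,y_1].$$

Its blocks $H_{kl}=c_kHc_l$ satisfy $H_{kk}=0$ and $\|H_{kl}\|_2^2+\|H_{lk}\|_2^2=N\|h_{kl}\|^2$. For $z\in\mathbb R^2$, define

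$$X(z)=\sum_jw_j(y_j-z_jI).$$

Its blocks are

$$c_kX(z)c_l=\det(p_k-z,\,p_l-z)\,H_{kl}.\tag{8}$$

In particular, $X(z)$ is Hermitian.

LEMMA 6. *The matrix $M_k=X(p_k)+\sum_j(y_j-p_{kj}I)^2$ is positive semidefinite. Moreover,*

$$\operatorname{tr}(\kappa^*M_k\kappa)\ge\sum_j\left(\operatorname{Re}\operatorname{tr}\kappa^*w_j\right)^2\qquad\text{for all }\kappa\in\mathcal Ac_k.\tag{9}$$

*Proof.* Subtracting multiples of $I$ from the $a_j$, assume that $p_k=0$. Then $M_k=\sum_ja_jy_j$, $y_jc_k=0$, and $c_ka_jc_k=0$. Neither side of (9) depends on $c_k\kappa$, so assume that $c_k\kappa=0$.

Put $K=\kappa-\kappa^*=[\kappa+\kappa^*,c_k]$, and apply (5) to $D=[K,\cdot\,]$. Block multiplication gives

$$\sum_j\operatorname{tr}([K,a_j][K,y_j])=2\operatorname{tr}(\kappa^*M_k\kappa),\qquad \operatorname{tr}(c_k[K,a_j])=-2\operatorname{Re}\operatorname{tr}\kappa^*w_j.$$

Keeping only the $c_k$-component on the right of (5), and using $\operatorname{tr}c_k\le2$, proves (9). Since $M_k\in\mathbb V$ and $\mathcal Ac_k\cong\mathbb F^r$, positivity follows. ∎

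### 3.3. From a one-sided bound to a cubic bound.

Lemma 6 bounds $X(z)$ only from below. The next lemma turns such a bound into control of the positive part $X_+$.

LEMMA 7. *Let $W$ be unitary, let $B,E$ be Hermitian, and let $t>0$. If*

$$X:=\tfrac12(W^*BW-WBW^*)+E\ \succeq\ -tI,$$

*then*

$$\operatorname{tr}X_+^3\lesssim t\left(\|B\|_2^2+(1+\|X\|_\infty/t)^2\|E\|_2^2\right).$$

*Proof.* For $n\ge1$, let $X_n$ be the sum of $W^{-j}XW^j$ over the $n$ indices $j=1-n,3-n,\dots,n-1$. Define $E_n$ in the same way. Telescoping gives

$$X_n=\tfrac12(W^{-n}BW^n-W^nBW^{-n})+E_n,\qquad \|E_n\|_2\le n\|E\|_2.$$

Rotfel'd's inequality [2, Theorem IV.2.14] says that $\operatorname{tr}g(\cdot)$ is subadditive on positive semidefinite matrices whenever $g\ge0$ is concave and $g(0)=0$. Apply it to $g(x)=\min\{x,3nt\}$ and the $n$ matrices $W^{-j}(X+tI)W^j$. This yields

$$n\operatorname{tr}(X-2ntI)_+\le\operatorname{tr}(X_n-2ntI)_+.$$

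The function $Y\mapsto\operatorname{tr}Y_+$ is sublinear, and $(x-nt)_+\le x^2/(4nt)$. Hence

$$n\operatorname{tr}(X-2ntI)_+\le\tfrac12\operatorname{tr}(|B|-ntI)_++\frac n{4t}\|E\|_2^2.\tag{10}$$

Let $\mathcal N$ be the set of those $n\in\{1,2,4,\dots\}$ for which $nt\le\|X\|_\infty$. Every eigenvalue $x$ of $X$ satisfies

$$x_+^3\lesssim tx^2+t^2\sum_{n\in\mathcal N}n^2(x-2nt)_+.$$

This is clear if $x<6t$. Otherwise, use the term with $6nt\le x<12nt$.

Now sum over the eigenvalues and insert (10). The conclusion follows from $\|X\|_2\le\|B\|_2+\|E\|_2$ and the geometric sums

$$\sum_{n\in\mathcal N}n(b-nt)_+\le2b^2/t\quad(b\ge0),\qquad \sum_{n\in\mathcal N}n^2\le2\|X\|_\infty^2/t^2.\qquad∎$$

### 3.4. Growth of the multiplier across scales.

There is nothing to prove if $f(\mathbf c)=0$. Otherwise, rescale the data so that

$$\sigma:=\max\{\|w_1\|_\infty,\|w_2\|_\infty\}=1.\tag{11}$$

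For $Q\subseteq\{1,\dots,r\}$, put $c_Q=\sum_{k\in Q}c_k$ and $s_Q=\sum_j\|c_Qw_jc_Q\|_2^2$.

LEMMA 8. *Suppose that the points $p_k$, $k\in Q$, form a set of diameter at most $\rho$, where $0<\rho\le1$. Then*

$$s_Q^2\lesssim|Q|\,\rho^4m_Q,\qquad\text{where}\quad m_Q=\sum_{k,l\in Q}\|H_{kl}\|_2^2\min\{1,\Delta_{kl}/\rho^4\}^2.$$

*Proof.* Compress all matrices to the range of $c_Q$, keeping their names. Formula (8), the positivity of $M_k$, and (9) remain valid.

*Step 1: affine normalization.* The points may be almost collinear, so we first thicken them. Let $\mathbb B$ be the unit disk and

$$\mathcal K=\operatorname{conv}\{p_k:k\in Q\}+\rho^2\mathbb B.$$

Lemma 6 gives $X(p_k)\succeq-\rho^2I$. Since $X(\cdot)$ is affine, (11) implies that

$$X(z)\succeq-tI\quad\text{for all }z\in\mathcal K,\qquad t:=3\rho^2.\tag{12}$$

By John's theorem [13], there are $z_0\in\mathbb R^2$ and a matrix $S$, with $\alpha:=\det S>0$, such that

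$$z_0+S\mathbb B\subseteq\mathcal K\subseteq z_0+2S\mathbb B.$$

The set $\mathcal K$ has diameter at most $3\rho$ and contains a disk of radius $\rho^2$. Thus the singular values of $S$ lie in $[\rho^2/2,3\rho/2]$. In particular,

$$\alpha\ge\rho^4/4,\qquad \|S^{-1}\|_\infty\le\min\{2/\rho^2,\,2\rho/\alpha\}.\tag{13}$$

Put

$$u_k=S^{-1}(p_k-z_0),\qquad U_j=\sum_{k\in Q}u_{kj}c_k,\qquad F_j=\sum_iS_{ij}w_i,\qquad X=X(z_0).$$

Then $|u_k|\le2$ and $X(z_0+Sv)=X-v_1F_1-v_2F_2$. So (12) gives

$$\pm F_j\preceq X+tI.\tag{14}$$

If $J$ is the rotation by a right angle, then $S^TJS=\alpha J$. Therefore (6) and (13) give

$$\sum_j\|F_j\|_2^2=\alpha^2\sum_{k,l\in Q}\|H_{kl}\|_2^2\,|u_k-u_l|^2\lesssim\alpha^2m_Q.\tag{15}$$

*Step 2: the cubic estimate.* Write $u_k=|u_k|(\cos\theta_k,\sin\theta_k)$ and $W=\sum_k\exp(\mathrm i\theta_k)c_k$. By (8),

$$c_kXc_l=\alpha|u_k||u_l|\sin(\theta_l-\theta_k)H_{kl}.$$

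Let $B$ have the blocks $-\mathrm i\alpha|u_k||u_l|H_{kl}$ for $\Delta_{kl}>\rho^4$, and zero blocks elsewhere. Let $E$ consist of the blocks of $X$ with $\Delta_{kl}\le\rho^4$. Then $X$ has the form required in Lemma 7, and $\|B\|_2^2\lesssim\alpha^2m_Q$.

The determinant in (8) at $z=z_0$ is at most $3\rho\Delta_{kl}$ in absolute value, so $\|E\|_2^2\lesssim\rho^{10}m_Q$. Also $\|X\|_\infty\le6\rho$ by (11). Lemma 7 and (13) now give

$$\operatorname{tr}X_+^3\lesssim\rho^2(\alpha^2+\rho^8)m_Q\lesssim\rho^2\alpha^2m_Q.$$

Evaluate (14) on an eigenbasis of $F_j$ and apply Jensen's inequality. This shows that $\operatorname{tr}(|F_j|-tI)_+^3\le\operatorname{tr}X_+^3$. Since $x^3\le2tx^2+8(x-t)_+^3$ for $x\ge0$, we conclude from (15) that

$$\|F_j\|_3^3\lesssim\rho^2\alpha^2m_Q.\tag{16}$$

*Step 3: testing on the residual.* Take $\kappa=w_ic_k$ in (9), and sum over $k\in Q$ and $i=1,2$. By the Cauchy–Schwarz inequality,

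$$\frac{s_Q^2}{2|Q|}\le\sum_{i,k}(\operatorname{tr}c_kw_i^2)^2\le\rho^2s_Q+\sum_{i,j}\operatorname{tr}\big(w_iw_j[y_j,w_i]\big).$$

Since $s_Q=\sum_{k,l\in Q}\Delta_{kl}^2\|H_{kl}\|_2^2\le\rho^2m_Q$, the first term on the right is at most $\rho^4m_Q$.

For the second term, note that $\sum_jw_j[y_j,w_i]=\sum_jF_j[U_j,w_i]$. Moreover, $\|w_i\|_3\lesssim(\rho/\alpha)\max_j\|F_j\|_3$ by (13). Hölder's inequality and (16) bound this term by a constant times

$$(\rho/\alpha)^2\max_j\|F_j\|_3^3\lesssim\rho^4m_Q.\qquad∎$$

The size of the multiplier truncated at scale $\eta>0$ is measured by

$$\mu(\eta)=\sum_{k<l}\|h_{kl}\|^2\min\{1,\Delta_{kl}/\eta\}^2.$$

PROPOSITION 9. *Under the normalization (11), one has $\mu(\eta)\lesssim\log^2(2/\eta)$ for $0<\eta\le1$.*

*Proof.* Let $0<\rho\le1$. Partition the points $p_k$ by a uniformly translated grid of squares of side $\rho/\sqrt2$. For every translation, Lemma 8 and the Cauchy–Schwarz inequality give

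$$\sum_Qs_Q\lesssim\rho^2\Big(\sum_Q|Q|\Big)^{1/2}\Big(\sum_Qm_Q\Big)^{1/2}\le N\rho^2\mu(\rho^4)^{1/2}.$$

Two points at distance at most $\rho/4$ share a square with probability at least $1/2$. Averaging over the translation yields

$$\sum_{k<l,\ \Delta_{kl}\le\rho/4}\Delta_{kl}^2\|h_{kl}\|^2\lesssim\rho^2\mu(\rho^4)^{1/2}.\tag{17}$$

The sequence $\mu_j=\mu(2^{-j})$ is nondecreasing, and $\mu_2\le16f(\mathbf c)\le32$. For $j\ge2$, inequality (17) with $\rho=2^{2-j}$ gives

$$\mu_{j+1}-\mu_j\le4^{j+1}\sum_{k<l,\ \Delta_{kl}\le2^{-j}}\Delta_{kl}^2\|h_{kl}\|^2\lesssim\sqrt{\mu_{4j}}.$$

Consequently, $\mu_j\lesssim1+j\sqrt{\mu_{4j}}$ for all $j\ge1$.

The number $\beta=\sup_{j\ge1}\mu_j/j^2$ is finite, because $\mu_j\le\sum_{k<l}\|h_{kl}\|^2$. The preceding inequality shows that $\beta\lesssim1+\sqrt\beta$. Hence $\beta\lesssim1$. ∎

### 3.5. End of the proof of Theorem 2.

Keep the normalization (11), and let $0<\eta\le1$. The derivation in Lemma 5 is $[H',\cdot\,]$, where $H'$ consists of the blocks of $H$ with $\Delta_{kl}>\eta$. In normalized norms,

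$$\|H'\|^2\le\mu(\eta),\qquad \|w_1''\|^2+\|w_2''\|^2\le\eta^2\mu(\eta).$$

Cyclicity of the trace gives $|\langle Da_2,a_1\rangle|\le\gamma\|H'\|$, while (11) gives $\|Dw_j\|\le2\|H'\|$. Lemma 5 and Proposition 9 therefore imply that

$$f(\mathbf c)\lesssim\gamma\log(2/\eta)+\eta\log^2(2/\eta).$$

If $0<\gamma\le1$, choose $\eta=\gamma^2$. If $\gamma=0$, let $\eta\to0$. If $\gamma>1$, use $f(\mathbf c)\le2$. After undoing the normalization, we obtain in every case

$$f(\mathbf c)\lesssim\gamma\log(2+\sigma^2/\gamma).\tag{18}$$

Since $\sigma\le2R$, this proves the bound involving $R$. One also has $\sigma^2\le rf(\mathbf c)$. For $\gamma>0$, the ratio $x=f(\mathbf c)/\gamma$ thus satisfies $x\lesssim\log(2+rx)$, whence $x\lesssim\log(2+r)$. This proves (2). ∎

## 4. Limits of the principle.

Two examples show what can be expected for pairs.

*Example* 10. In $\mathcal S_2$, take

$$a_1=t\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad a_2=t\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

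Then $f\equiv t^2=\gamma/2$. Hence the order in (2) is optimal up to the logarithm.

*Example* 11. In $\mathcal S_{2n}$, let $a_1$ be diagonal with distinct entries, $n$ of them in $[1,1+\eta]$ and $n$ in $[-1-\eta,-1]$. Let $u,v$ be the normalized indicator vectors of the two groups, and put

$$a_2=\tfrac{\sqrt n}2(uv^T+vu^T).$$

The standard frame satisfies (4). For a skew-symmetric $K$, let $K'$ be its part joining the two groups. Then

$$\|\Pi[K,a_2]\|^2\le\|K'\|^2\le\tfrac14\|[K,a_1]\|^2.$$

So (5) is strict for $K\ne0$, and the standard frame is a strict local minimizer with value $1/4$. As $\eta\to0$, one has $\gamma\to1$, while a basis containing $(u\pm v)/\sqrt2$ has value tending to $1/n$.

*Proof of Theorem* 3. In this proof, matrix norms and inner products are unnormalized, and $\odot$ is the entrywise product. Asymptotic notation refers to a prime power $q\to\infty$.

*Step 1: the construction.* The four-dimensional projective space over the field with $q$ elements has $m=q^4+q^3+q^2+q+1$ points. It has $n=(q^2+1)m$ lines and equally many planes. Put $d=q^2+q+1$. Each plane contains $d$ points and $d$ lines, and each line lies in $d$ planes.

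Index the coordinates of $\mathbb R^n$ by lines. For each point $p$, let $A_p$ be the diagonal projection onto the lines through $p$. Let $x_\ell\in\mathbb R^m$ be the indicator vector of the line $\ell$. We place the basis vectors in the rows of $U\in O(n)$ and index these rows by planes $\pi$. Minimizing (1) then amounts to maximizing

$$\Phi(U)=\sum_\pi|y_\pi|^2,\qquad y_\pi=\sum_\ell U_{\pi\ell}^2\,x_\ell.$$

The global maximum is $\sum_p\|A_p\|_2^2=n(q+1)$.

Let $P$ be the plane–line incidence matrix, let $\Omega_{\pi\ell}=|\pi\cap\ell|$, and let $\mathbf J$ be the all-ones matrix. Let $T$ be the adjacency matrix of the graph of intersecting lines. Its eigenvalues are $d(d-1)$, $q^3+q^2-1$, and $-q-1$, and the first eigenspace consists of the constants [3, Theorem 9.3.3]. Counting gives

$$P^TP=dI+T,\qquad (q+1)\Omega=P\big((q+1)I+T\big).$$

We claim that $U=P(P^TP)^{-1/2}$ is a strict local maximizer of $\Phi$ for large $q$. On the three eigenspaces of $T$, the following matrices act as the listed scalars:

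$$U^TP:\ \big(d,\ (q+1)\sqrt q,\ q\big),\qquad U^T\Omega:\ \big(d(1+qd),\ q^{3/2}d,\ 0\big),\qquad U^T\mathbf J:\ (n,0,0).$$

It follows that $U=P/q+b\,\Omega+c\,\mathbf J$, where

$$b=-\frac{q+1-\sqrt q}{q^2d},\qquad c=\frac{1-d/q-bd(1+qd)}n=O(q^{-4}).$$

Let $u_2$ be the value of $U_{\pi\ell}$ when $\ell\subset\pi$, and let $u_1$ be its value when $|\pi\cap\ell|=1$. Then

$$u_1=b+c=O(q^{-3}),\qquad \delta:=u_2-u_1=q^{-1}+O(q^{-2}).$$

Since $\Omega\odot U=(q+1)\delta P+u_1\Omega$, the matrix $\Lambda=U^T(\Omega\odot U)$ is symmetric. Its eigenvalues are $q^{3/2}+O(q)$, $q^{3/2}+O(\sqrt q)$, and $q+O(1)$. Thus

$$\Lambda\succeq(1-o(1))\,qI.\tag{19}$$

Call $U_{\pi\ell}^2$ the weight of $\ell$ in row $\pi$. The lines not contained in $\pi$ have total weight $1-du_2^2=O(q^{-1})$. The stabilizer of $\pi$ is transitive on the points of $\pi$ and on the remaining points. Hence those of these lines that pass through any fixed point have weight $O(q^{-3})$. Consequently,

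$$y_\pi=\alpha\mathbf 1_\pi+\beta\mathbf 1,\qquad \alpha=(1+o(1))/q,\quad \beta=O(q^{-4}).$$

In particular, $\Phi(U)=(1+o(1))n$, which is a fraction $O(1/q)$ of the global maximum. It remains to prove the claim.

*Step 2: the second variation.* Let $K$ be skew-symmetric, and put $Z=UK$. Since $\langle y_\pi,x_\ell\rangle=\alpha\Omega_{\pi\ell}+\beta(q+1)$, the coefficient of $t$ in $\Phi(U\exp(tK))$ is $4\alpha\langle\Lambda,K\rangle=0$. The coefficient of $t^2$ is

$$2\alpha\Big(\sum_{\pi,\ell}\Omega_{\pi\ell}Z_{\pi\ell}^2-\operatorname{tr}(\Lambda K^TK)\Big)+4\sum_\pi\Big|\sum_\ell U_{\pi\ell}Z_{\pi\ell}x_\ell\Big|^2.\tag{20}$$

Because $\sum_\ell U_{\pi\ell}Z_{\pi\ell}=0$, we may replace $x_\ell$ in the last term by $x_\ell-\bar x$, where $\bar x=\frac{q+1}d\mathbf 1_\pi$. Consider the matrix

$$\sum_\ell U_{\pi\ell}^2(x_\ell-\bar x)(x_\ell-\bar x)^T.$$

The lines in $\pi$ contribute $qu_2^2$ times an orthogonal projection. For the other lines, $\sum U_{\pi\ell}^2x_\ell x_\ell^T$ has nonnegative entries and row sums $O(q^{-2})$, and $\sum U_{\pi\ell}^2|\bar x|^2=O(q^{-1})$. The displayed matrix therefore has operator norm $O(q^{-1})$. So the last term of (20) is $O(q^{-1})\|K\|_2^2$.

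*Step 3: rigidity of the incidence pattern.* Let $B=P\odot Z$. We show that

$$\|B\|_2^2\le(\tfrac12+o(1))\|K\|_2^2.\tag{21}$$

Let $s_\pi$ be the row sums of $B$. Write $B=B_0+B_1$, where $(B_1)_{\pi\ell}=P_{\pi\ell}s_\pi/d$. This decomposition is orthogonal. Put $B'=\delta B+u_1dB_1$, so that $\|B'\|_2^2\ge\delta^2\|B_0\|_2^2$.

One has $(BU^T)_{\pi\pi}=u_2s_\pi$. If distinct planes $\pi,\pi'$ share a line $\ell$, then every other line of $\pi$ meets $\pi'$ in one point. Hence $(BU^T)_{\pi\pi'}=B'_{\pi\ell}$. Keeping only these entries, with ordered pairs $(\pi,\pi')$, we obtain

$$\begin{aligned}\|BU^T+UB^T\|_2^2&\ge4u_2^2\sum_\pi s_\pi^2+\sum_\ell\ \sum_{\pi,\pi'\supset\ell,\ \pi\ne\pi'}(B'_{\pi\ell}+B'_{\pi'\ell})^2\\&\ge4du_2^2\|B_1\|_2^2+2(d-2)\|B'\|_2^2\\&\ge(2-o(1))\|B\|_2^2.\end{aligned}$$

So the skew-symmetric part of $BU^T$ has squared norm at most $(\frac12+o(1))\|B\|_2^2$. Now $\|B\|_2^2=\langle BU^T,UKU^T\rangle$, and $UKU^T$ is skew-symmetric. The Cauchy–Schwarz inequality gives (21).

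Finally, $\sum\Omega_{\pi\ell}Z_{\pi\ell}^2\le\|K\|_2^2+q\|B\|_2^2$. By (19) and (21), the expression (20) is at most $-(1-o(1))\|K\|_2^2$, uniformly in $K$. The Hessian of $\Phi$ is negative definite for large $q$. ∎

We do not know whether the logarithm in (2) is needed. Nor do we know the least number of commuting matrices for which a nonglobal local minimizer exists. By Theorem 2, that number is at least three.

## 5. Applications.

The first application concerns the nearest normal matrix problem. The norm $\|\cdot\|$ is again the normalized Frobenius norm.

PROPOSITION 12. *Let $T$ be a complex square matrix with $\|T\|_\infty\le1$, and put $\delta=\|T^*T-TT^*\|$. If $Y$ is a local minimizer of $\|T-\cdot\|$ on the set of normal matrices, then*

$$\|T-Y\|^2\lesssim\delta\log(2+1/\delta).$$

*Proof.* Write $T=a_1+\mathrm ia_2$ with $a_1,a_2$ Hermitian, so that $\delta=2\gamma$. Let $\mathbf c$ be a frame diagonalizing $Y$. Varying the eigenvalues of $Y$ shows that $Y=\Pi a_1+\mathrm i\Pi a_2$. Nearby frames produce nearby normal matrices by the same formula. Thus $\mathbf c$ is a local minimizer of $f$, and Theorem 2 applies. ∎

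Theorem 2 also says that every critical frame violating (2) is a strict saddle. This gives a guarantee for descent from a random start, although not a bound on its running time.

PROPOSITION 13. *In the setting of Theorem 2, for almost every initial frame, the negative gradient flow of $f$ on $\mathcal O_{\mathbb V}$ converges to a frame satisfying (2).*

*Proof.* Each component of $\mathcal O_{\mathbb V}$ is a compact real analytic manifold, and $f$ is analytic. By Łojasiewicz's theorem, every trajectory converges to a critical point. A critical point violating (2) is an unstable fixed point of the time-one map, which is a diffeomorphism. The initial points converging to unstable fixed points of a diffeomorphism form a null set [15, Theorem 2]. ∎

The last application concerns the spread functional of [18] in the plane. Let $\mathcal H$ be a finite-dimensional space of square-integrable functions on the disk $|x|\le R$, and let $P$ be the orthogonal projection onto it. The *mean spread* of an orthonormal basis $(\psi_k)$ of $\mathcal H$ is the average of the variances of the densities $|\psi_k|^2$.

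PROPOSITION 14. *Suppose that the coordinate multiplications satisfy $\|(I-P)x_jP\|_\infty\le\ell$ for $j=1,2$. Then every local minimizer of the mean spread has value $O(\ell^2\log(2+R/\ell))$, with an absolute constant.*

*Proof.* Put $a_j=Px_jP$ and $B_j=(I-P)x_jP$, regarded as operators defined on $\mathcal H$. The mean spread equals

$$f(\mathbf c)+\frac{\operatorname{tr}(B_1^*B_1+B_2^*B_2)}{\dim\mathcal H}.$$

The second term is independent of the basis and is at most $2\ell^2$. Since $x_1$ and $x_2$ commute, $[a_1,a_2]=B_2^*B_1-B_1^*B_2$. Hence $\gamma\le2\ell^2$, and Theorem 2 completes the proof. ∎
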